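# A Short Proof of the Near-Optimality Guarantee for Data-driven Assemble-to-order Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Yu, Cai, Wang and Deng for Convex Fitted Q-Iteration (CFQI) in assemble-to-order (ATO) systems with unknown demand and non-identical lead times. It states that $M$ demand observations give an optimality gap of order $(1-\gamma)^{-2}\sqrt{\log M/M}$, with polynomial dependence on the dimension. We give a short, self-contained proof for every sample size and discount factor. In cumulative variables, the feasible set of the control problem does not involve the demand. This observation replaces asymmetric Lipschitz continuity, the preservation theorems for the Bellman operator, and the longer of the two original couplings. The proof also closes a gap in the original concentration argument. The printed statement needs three amendments, and we show by example that it is false without any one of them.

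## 1 Introduction

An ATO manufacturer stocks components and builds products after orders arrive. Yu et al. [12] study this problem when the demand distribution is known only through a sample. Their main result, Theorem 3 of [12], bounds the optimality gap of the policy computed by CFQI. We know of no proof other than theirs. It raises two questions:

1. **Regularity:** Does the analysis need a special continuity property that is preserved by the Bellman operator?
2. **Sample Reuse:** The proof of Lemma 7 in [12] applies Hoeffding's inequality to the empirical value function, evaluated at the sample points that define it. These summands are not independent. Using the true value function instead costs another factor $(1-\gamma)^{-1}$. Does the stated rate survive?

**Contributions.** First, we obtain all regularity from one formula for the value function, equation (4) below. Convexity and Lipschitz continuity take two paragraphs, in place of Theorems 4 and 5, Lemmas 4 and 5, and Corollaries 1 and 2 of [12]. The compensating policy built in their Lemma 9 becomes unnecessary, because the same cumulative assembly plan works with and without damping.

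Second, we show that the stated rate survives. The same formula implies that the value function is nearly affine in a single demand. We can therefore resample a block of the data, keeping its sum almost fixed, with little effect on the value function. Apart from elementary inequalities, we use only the Bellman equation and Wald's identity.

The model, the algorithm and the identity in Lemma 3(i) are from [12]. Writing ATO costs through $b+Ah$ is standard [6], as is the error propagation in Lemma 2 [10]. Removing part of the data to restore independence is familiar from model-based reinforcement learning [1] and algorithmic stability [4, 8]. Our accounting for the conditioning on a block sum is the description-length argument of [7]. General results do not give the stated rate directly. Even the sharp stability bound of [11] leaves an additional term of order $(1-\gamma)^{-3}/M$. The treatment of sample reuse in [5] is asymptotic, and its criterion for convex value functions requires dimension at most three.

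## 2 Data-driven ATO as a Markov Decision Process

There are $m$ products and $n$ components. The bill of materials $A\in\mathbb R^{m\times n}$ has entries in $\{0\}\cup[1,\infty)$, as Lemmas 4 and 5 of [12] require. The lead times are $L_j\ge1$, and $L=\max_jL_j$. A state $s=(x,u,R)\in\mathcal S$ lists the nonnegative stock, backlog and pipeline, with $R_{j\ell}=0$ for $\ell>L_j$. An action $a=(y,z)\ge0$ lists assemblies and orders, subject to $A^\top y\le x$ and $y\le u$. With $h,b\ge0$, it costs
$$C(s,a)=h^\top(x-A^\top y)+b^\top(u-y).$$
For a damping factor $\alpha\in[0,1)$ and $\beta=1-\alpha$, demand $d$ leads to the state
$$f_\alpha(s,a,d)=\big(\beta(x-A^\top y)+Re_1,\ \beta(u-y)+d,\ R'\big),$$
where $R'_{j\ell}=R_{j,\ell+1}$ for $\ell<L_j$ and $R'_{jL_j}=z_j$. The real system has $\alpha=0$.

Demands are i.i.d. with law $F$ on $[0,\bar d]^m$. Policies are adapted to $\mathcal F_t=\sigma(d(1),\dots,d(t))$; by linearity, randomization does not help. In the real system, $V^\pi(s;F)$ is the expected cost of policy $\pi$ with discount factor $\gamma\in(0,1)$, and $V^*=\inf_\pi V^\pi$. The data $D=(d_1,\dots,d_M)$ are i.i.d. from $F$, with empirical law $\widehat F$.

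We read the following constants from their use in the proofs of [12]. The number $\bar a\ge1$ bounds the row and column sums of $A$, and $\bar c>0$ bounds the entries of $h$ and $b$. We write
$$H=(1-\gamma)^{-1},\qquad p=p_S+p_A=2m+2n+nL.$$
The symbol $\lesssim$ hides an absolute constant. We abbreviate $\int\phi\,dG$ to $G\phi$, and $s+d$ denotes the state $s$ with $d$ added to its backlog.

## 3 Algorithm and Theoretical Guarantees

For $\alpha>0$, CFQI works on a bounded damped model. Set
$$u_\alpha=2\bar d/\alpha,\qquad z_\alpha=3\bar aL\bar d/\alpha,\qquad x_\alpha=z_\alpha/\alpha,\qquad B_\alpha=\bar c(m+n)x_\alpha H.$$
Let $\mathcal S_\alpha$ consist of the states with $x\le x_\alpha$, $u\le u_\alpha$ and $R\le z_\alpha$ entrywise. Let $\mathcal{SA}_\alpha$ consist of the feasible pairs with $s\in\mathcal S_\alpha$ and $z\le z_\alpha$. The empirical Bellman operator is
$$(\mathcal T^*Q)(s,a)=C(s,a)+\gamma\,\mathbb E_{d\sim\widehat F}\min_{a'}Q\big(f_\alpha(s,a,d),a'\big),$$
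where minima are over the actions allowed by $\mathcal{SA}_\alpha$.

**Algorithm 1 (CFQI [12]).** We list only the properties of the regressor and the penalty that the analysis in [12] uses.

1. Start from $0\le Q_0\le B_\alpha$.
2. For $k=0,\dots,K-1$, fit $Q_{k+1}$ with $\|Q_{k+1}-\mathcal T^*(Q_k+\Lambda_k)\|_\infty\le\varepsilon_m$, where the penalty satisfies $\|\Lambda_k\|_\infty\le\eta^kB_\alpha$.
3. Take a measurable minimizer $\xi_K(s)\in\arg\min_aQ_K(s,a)$.
4. Output the policy $\hat\pi^*$ that plays $(y(t),z(t+1))=\xi_K(\hat s(t)-r(t))$ at the real state $\hat s(t)$. Here $r(0)=0$ and
$$r(t+1)=\beta r(t)+\alpha\big(\hat x(t)-A^\top y(t),\ \hat u(t)-y(t),\ 0\big).$$

For a demand law $G$ on $[0,\bar d]^m$, let $V_G$ be the optimal cost of the damped system *without* bounds on states or orders. We state its two structural properties in units where $\bar d=1$ and $\bar a\bar c=1$.

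**Theorem 1 (Convexity and Lipschitz Continuity).** *In the $\ell^1$ norm, $V_G$ is $2H$-Lipschitz on $\mathcal S$. For each $s\in\mathcal S$, the map $d\mapsto V_G(s+d)$ extends to a convex $H$-Lipschitz function on $\mathbb R^m$.*

To measure how far this map is from affine, interpolate it at $0,me_1,\dots,me_m$. For $d\in[0,1]^m$, the interpolation error is
$$g_{G,s}(d)=\Big(1-\sum_i\frac{d_i}m\Big)V_G(s)+\sum_i\frac{d_i}mV_G(s+me_i)-V_G(s+d).\tag{1}$$
Theorem 1 allows an error of order $H$. In mean square, it is only of order $\sqrt H$.

**Theorem 2 (Near-Linearity).** *If $G$ has mean $\mu$, then for all $s\in\mathcal S$ and $d\in[0,1]^m$,*
$$0\le g_{G,s}(d)\le\sqrt{q_G(d)},\qquad\text{where}\quad q_G(d)=200\,mpH\sum_i\frac{d_i}{\mu_i+1/H}.$$

The main result holds in any units.

**Theorem 3 (Algorithmic Error).** *Let $M\ge1$, $\delta\in(0,1)$ and $s=(x,u,R)\in\mathcal S$. Run Algorithm 1 with*
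$$\alpha=\min\Big\{\frac{1-\gamma}{\sqrt M},\frac{\bar d}{\|s\|_\infty}\Big\},\quad \eta=\max\Big\{\frac\gamma2,2\gamma-1\Big\},\quad K\ge2+\frac{2\log\alpha+\log\varepsilon_m-\log(3\bar a\bar c\bar dL(m+n))}{\log\gamma}.$$
*Then, with probability at least $1-\delta$,*
$$V^{\hat\pi^*}(s;F)-V^*(s;F)\le\frac{V^*(s;F)+2\gamma\Gamma(s)}{\sqrt M}+\frac{4\varepsilon_m}{(1-\gamma)^3}+\mathcal E(\delta),\tag{2}$$
*where $\Gamma(s)=\sum_{j,\ell}\ell\,h_jR_{j\ell}$ and*
$$\mathcal E(\delta)\lesssim\frac{\bar a\bar c\bar d\,mp}{(1-\gamma)^2}\sqrt{\frac1M\log\frac{\bar aM}{\alpha\delta}}.$$

This is Theorem 3 of [12] with $p^2$ improved to $mp$, with $8$ improved to $4$, and with three amendments.

- **The factor $\bar d$.** It is present in equation (54) of [12] and is dropped afterwards.
- **The denominator $\log\gamma$.** The printed condition has $\log(1-\gamma)$, although its proof needs $\gamma^K$ to be small.
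- **The initial pipeline.** The coupling in Lemma 9 of [12] overlooks it. The term $\Gamma(s)$ vanishes when $R=0$. It is absorbed by the original $p^2$ error term whenever $\|R\|_\infty\le\bar a\bar dH^2$.

## 4 Examples

Each amendment is necessary, even when the other two are made. Take $m=n=A=b=1$, $\delta=1/4$, $Q_0=0$, no penalty and exact regression.

**Example 1 (Demand scale).** Let $L=M=1$, $h=0$, $\gamma=0.9$ and $s=0$. Demand is $0$ or $\bar d$ with equal probability, so $V^*=\gamma\bar d/2$. If the observation is $0$, then $\xi_K$ may order nothing at $s$. This gives a gap of at least $\gamma^2\bar d=V^*+0.36\,\bar d$, so $\mathcal E(\delta)$ must grow with $\bar d$.

**Example 2 (Iteration count).** Let $L=8$, $h=\bar d=1$ and $s=0$, with demand always $1$. Take $M=H\ge48$ and $\varepsilon_m=H^{-2}$. The printed condition allows $K=8$. Then $Q_K$ does not depend on the order, so $\xi_K$ may never order, at cost $\gamma H^2$. However, $V^*\le36$ and the claimed gap is $O(H^{3/2}\sqrt{\log H})$.

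**Example 3 (Initial pipeline).** Let $L=h=\bar d=1$ and $\gamma=0.9$, with no demand. Take $s=(0,N,N)$ with $N=10\sqrt M$, so $\alpha=1/N$ and $V^*=N$. Damping erases one unit of backlog before the pipeline arrives. The real system keeps that unit and one component forever, so the gap is at least $2\gamma H=18$. Without $\Gamma$, the bound tends to $10$ as $M\to\infty$ and $\varepsilon_m\to0$.

## 5 Conclusion

The CFQI guarantee follows from a cumulative formulation of the ATO problem, with no analysis of how the Bellman operator acts on Lipschitz constants. The same formulation controls the effect of reusing the sample, and so justifies the factor $(1-\gamma)^{-2}$ for every $M$. We do not know whether this exponent is optimal.

# Appendix

## A Cumulative Formulation of the ATO Problem

From now on, we choose units so that $\bar d=\bar a\bar c=1$. Put $c=b+Ah$. Then
$$h_j,\ b_i,\ (Ah)_i\le1,\qquad c_i\le2,\qquad (L+1)\sum_i(Ah)_i\le(L+1)n\le p.\tag{3}$$
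For an initial state $(x,u,R)$, define the cumulative demand, supply and assembly by
$$U(t)=u+\sum_{\tau=1}^t\beta^{-\tau}d(\tau),\qquad X(t)=x+\sum_{\tau=1}^t\beta^{-\tau}R(\tau-1)e_1,\qquad Y(t)=\sum_{\tau=0}^t\beta^{-\tau}y(\tau).$$
After assembly in period $t$, the stock is $\beta^t(X(t)-A^\top Y(t))$ and the backlog is $\beta^t(U(t)-Y(t))$.

A *plan* is a pair $(X,Y)$ of nonnegative, nondecreasing, adapted processes such that:

- $A^\top Y\le X$;
- $X_j(t)=x_j+\sum_{\ell\le t}\beta^{-\ell}R_{j\ell}$ for $t\le L_j$;
- $X_j(t)$ is $\mathcal F_{t-L_j-1}$-measurable for $t>L_j$.

Policies correspond exactly to plans with $Y\le U$. This last constraint can be dropped:
$$V_G(s)=\inf_{\text{plans}}\ \mathbb E\sum_{t\ge0}(\gamma\beta)^t\Big[h^\top\big(X(t)-A^\top U(t)\big)+c^\top\big(U(t)-Y(t)\big)^+\Big].\tag{4}$$
Indeed, the bracket equals $h^\top(X-A^\top(Y\wedge U))+b^\top(U-Y\wedge U)$, and $(X,Y\wedge U)$ corresponds to a policy. The same expression shows that the bracket is nonnegative for every $u\in\mathbb R^m$. The set of plans does not depend on $u$, so (4) extends $V_G$ to a finite function of $u\in\mathbb R^m$. With $\beta=1$ and $G=F$, formula (4) gives $V^*(s;F)$.

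## B Proofs

### B.1 Preliminary

Since $\beta x_\alpha+z_\alpha=x_\alpha$ and $\beta u_\alpha+1\le u_\alpha$, the map $f_\alpha$ sends $\mathcal{SA}_\alpha\times[0,1]^m$ into $\mathcal S_\alpha$. By linearity, it sends $m\mathcal{SA}_\alpha\times[0,m]^m$ into $m\mathcal S_\alpha$. The dilation makes room for the interpolation points in (1). Set
$$\mathcal W=\{f_\alpha(s,a,0):(s,a)\in m\mathcal{SA}_\alpha\}.$$

**Lemma 1 (The Bellman Equation).** *For $\kappa\in\{1,m\}$ and $s\in\kappa\mathcal S_\alpha$,*
$$V_G(s)=\min_{a:\,(s,a)\in\kappa\mathcal{SA}_\alpha}\big\{C(s,a)+\gamma\,GV_G(f_\alpha(s,a,0)+\cdot)\big\}.$$
*Consequently, with $\|\cdot\|$ the supremum norm on $m\mathcal S_\alpha$,*
$$\|V_G-V_{G'}\|\le\gamma H\sup_{w\in\mathcal W}\big|(G-G')V_G(w+\cdot)\big|.\tag{5}$$

*Proof.* Under any policy the backlog stays at most $\kappa u_\alpha$. Hence no period consumes more than $\bar a\kappa u_\alpha\le\kappa z_\alpha$ units of a component. Keep the assemblies, truncate each order at $\kappa z_\alpha$, and add $\beta$ times the remainder to the next order. The stock never increases. It decreases only in periods whose delivery equals $\kappa z_\alpha$, and that delivery alone covers consumption. So the bound on orders does not change the optimal cost.

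The optimal cost of a discounted Borel model with bounded costs satisfies the Bellman equation [3, Proposition 9.8]. The minimum is attained because $V_G$ is continuous by Theorem 1. Subtracting the equations for $G$ and $G'$ bounds $\|V_G-V_{G'}\|$ by $\gamma\|V_G-V_{G'}\|$ plus $\gamma$ times the supremum in (5). ∎

### B.2 The Shape Properties

*Proof of Theorem 1.* The plans form a convex set that does not depend on $u$. The bracket in (4) is jointly convex in $(u,X,Y)$, and its slope in $u_i$ lies in $[-(Ah)_i,b_i]\subseteq[-1,1]$. This proves the claims about the backlog.

Now change $R_{j\ell}$ by $\pm\epsilon$, where $\ell=0$ stands for $x_j$. Shift $X_j(t)$ by $\pm\epsilon\beta^{-\ell}$ for all $t\ge\ell$. After an increase, keep $Y$; the cost rises by at most $H\epsilon$. After a decrease, cancel the increments of $Y$ that use component $j$, from period $\ell$ on, until $\epsilon\beta^{-\ell}$ units of that component have been saved. The result is a plan. Nonzero entries of $A$ are at least $1$, so $Y(t)$ falls by at most $\epsilon\beta^{-\ell}$ in $\ell^1$, and only for $t\ge\ell$. The cost therefore rises by at most $2H\epsilon$. ∎

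*Proof of Theorem 2.* We first show that, for $\rho\ge1$ and $\mu_i>0$,
$$V_G(s+\rho e_i)+V_G(s-\rho e_i)-2V_G(s)\le3pH+7\rho^2/\mu_i.\tag{6}$$
Fix a plan with $Y\le U$ and finite cost, and put $U^\pm=U\pm\rho e_i$. The two perturbed systems will follow this plan through period $L$, and afterwards produce for the largest possible demand.

Let $\bar U(t)$ be $U(t)$ with every $d(\tau)$, $\tau\ge t-L$, replaced by $\mathbf 1$. It is nondecreasing, it is known $L+1$ periods ahead, and $0\le\bar U(t)-U(t)\le(L+1)\beta^{-t}\mathbf 1$. We thus obtain two plans by keeping $(X,Y)$ for $t\le L$ and setting
$$Y^\pm(t)=\bar U(L)\vee(\bar U(t)\pm\rho e_i),\qquad X^\pm(t)=X(L)\vee A^\top Y^\pm(t),\qquad t>L.$$
We bound the second difference of the brackets in (4). For $t\le L$ it is at most $2\rho$. These periods contribute at most $2\rho\min\{L+1,H\}\le2\rho\sqrt{pH}\le\rho^2+pH$.

For $t>L$, put $v(t)=X(L)-A^\top U(t)$. The original bracket is at least $h^\top v(t)^+$. Since $Y^\pm\ge U^\pm$, the perturbed brackets are at most
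$$h^\top\big(v(t)\mp\rho A^\top e_i\big)^++(Ah)^\top\big(Y^\pm(t)-U^\pm(t)\big).$$
By (3), the last term is at most $p\beta^{-t}$ for the plus sign, and at most $p\beta^{-t}+\rho\,\mathbb 1\{U_i(t)-U_i(L)<\rho\}$ for the minus sign. Hence the second difference is at most
$$2p\beta^{-t}+\rho\sum_jh_jA_{ij}\,\mathbb 1\{|v_j(t)|<\rho A_{ij}\}+\rho\,\mathbb 1\{U_i(t)-U_i(L)<\rho\}.$$
Each indicator says that an adapted sequence, $v_j(t)/A_{ij}$ or $U_i(L)-U_i(t)$, lies in $(-\rho,\rho)$. These sequences fall by at least $d_i(t)$ in period $t$. By Wald's identity, applied from the first visit, the expected number of visits is at most $(2\rho+1)/\mu_i\le3\rho/\mu_i$. So the periods $t>L$ contribute at most $2pH+6\rho^2/\mu_i$. Taking the infimum over the original plan proves (6).

Let $\omega$ be a subgradient of $d\mapsto V_G(s+d)$ at $0$. The function $N(d)=V_G(s+d)-V_G(s)-\omega^\top d$ is convex, nonnegative and zero at $0$. Put $\nu_i=N(me_i)/m$.

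If $\mu_i\ge p/H$, take $\rho=\sqrt{pH\mu_i}\ge m$. The left side of (6) equals $N(\rho e_i)+N(-\rho e_i)$, so $\nu_i\le N(\rho e_i)/\rho\le10\sqrt{pH/\mu_i}$. If $\mu_i<p/H$, use $\nu_i\le2H$ from Theorem 1. In both cases $\nu_i^2\le200pH/(\mu_i+1/H)$.

Finally, convexity gives $0\le g_{G,s}(d)=\sum_id_i\nu_i-N(d)$. By Cauchy–Schwarz, $g_{G,s}(d)^2\le m\sum_id_i\nu_i^2\le q_G(d)$. ∎

### B.3 Proof of Theorem 3

**Proof Roadmap.** The gap comes from finite iteration, damping and sampling, and each source gets one lemma. The choice of $\alpha$ ensures that $s\in\mathcal S_\alpha$. Let $W$ be the cost of following $\xi_K$ from $s$ in the damped system with demand law $F$, and let
$$\Delta=\sup_{w\in\mathcal W}\big|(\widehat F-F)V_{\widehat F}(w+\cdot)\big|,\qquad \mathcal L=\log\frac{\bar aM}{\alpha\delta}.$$

**Lemma 2.** $W\le V_F(s)+2H^3\varepsilon_m+2\gamma H\Delta$.

**Lemma 3.** *(i) The policy $\hat\pi^*$ is admissible, and $V^{\hat\pi^*}(s;F)=(1+\alpha\gamma H)W$.*

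*(ii) $V_F(s)\le V^*(s;F)+\alpha\gamma H\big(\Gamma(s)+mH^2\big)$.*

**Lemma 4.** *With probability at least $1-\delta$, we have $\Delta\lesssim mpH\sqrt{(1+\mathcal L)/M}$.*

*Proof of Theorem 3.* Since $\alpha H\le M^{-1/2}\le1$, Lemmas 2 and 3 give (2) with last term $4\gamma H\Delta+2\gamma mH^2/\sqrt M$. By Lemma 4, this term is $\lesssim\gamma mpH^2\sqrt{(1+\mathcal L)/M}$ with probability at least $1-\delta$. Also $\mathcal L\ge\log H\ge\gamma$, so $\gamma^2(1+\mathcal L)\le2\mathcal L$. Restoring the units supplies the factor $\bar a\bar c\bar d$. ∎

### B.4 The Contraction Argument

*Proof of Lemma 2.* Let $\widehat Q(s',a)=C(s',a)+\gamma\widehat FV_{\widehat F}(f_\alpha(s',a,0)+\cdot)$ on $\mathcal{SA}_\alpha$. By Lemma 1, $\min_a\widehat Q=V_{\widehat F}$ and $\mathcal T^*\widehat Q=\widehat Q$. Since $0\le C\le B_\alpha/H$, we have $0\le\widehat Q\le B_\alpha$.

The errors $\epsilon_k=\|Q_k-\widehat Q\|_\infty$ satisfy $\epsilon_0\le B_\alpha$ and $\epsilon_{k+1}\le\varepsilon_m+\gamma\epsilon_k+\gamma\eta^kB_\alpha$. Hence
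$$\epsilon_K\le H\varepsilon_m+\gamma^KB_\alpha\Big(1+\frac\gamma{\gamma-\eta}\Big)=H\varepsilon_m+\gamma^KB_\alpha\max\{3,H\}.$$
The condition on $K$ says that $\gamma^KB_\alpha\le\gamma^2H\varepsilon_m$. As $\gamma\max\{3,H\}\le H$ and $1+\gamma H=H$, we get $\epsilon_K\le H^2\varepsilon_m$.

For $s'\in\mathcal S_\alpha$ and $a=\xi_K(s')$, it follows that
$$C(s',a)+\gamma FV_{\widehat F}(f_\alpha(s',a,0)+\cdot)\le\widehat Q(s',a)+\gamma\Delta\le V_{\widehat F}(s')+2H^2\varepsilon_m+\gamma\Delta.$$
Summing with weights $\gamma^t$ along the trajectory of $\xi_K$ gives $W\le V_{\widehat F}(s)+2H^3\varepsilon_m+\gamma H\Delta$. By (5), $V_{\widehat F}(s)\le V_F(s)+\gamma H\Delta$. ∎

### B.5 The Coupling Arguments

*Proof of Lemma 3.* (i) Put $s(t)=\hat s(t)-r(t)$, and let $o(t)=(x(t)-A^\top y(t),u(t)-y(t),0)$ be its leftover after assembly. The recursion for $r$ reads $r(t+1)=r(t)+\alpha o(t)$. Therefore
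$$s(t+1)=f_0(s(t),a(t),d(t+1))-\alpha o(t)=f_\alpha(s(t),a(t),d(t+1)),$$
so $s(t)$ is the damped trajectory of $\xi_K$. In particular $r(t)\ge0$, and the actions are feasible in the real system. If $C_t$ is the damped cost in period $t$, the real cost is $C_t+\alpha\sum_{\tau<t}C_\tau$. Discounting and summing proves (i).

(ii) Take any plan $(X,Y)$ for $\beta=1$. Keep $Y$ and add $\sum_{\ell\le t\wedge L}(\beta^{-\ell}-1)Re_\ell$ to $X(t)$. This gives a plan for the damped system, whose cumulative demand is larger by $\sum_{\tau\le t}(\beta^{-\tau}-1)d(\tau)$.

For $\tau\le t$ we have $\beta^t(\beta^{-\tau}-1)\le\alpha\tau$. So $\beta^t$ times the new bracket in (4) exceeds the old bracket by at most $\alpha\Gamma(s)\mathbb 1\{t\ge1\}+\alpha m\,t(t+1)/2$. Now sum, using $\sum_t\gamma^tt(t+1)/2=\gamma H^3$. ∎

### B.6 The Covering Argument

We use one standard tail bound (cf. [2, 9]). Fix a bounded function $\phi\ge0$, an index set $J$ and $\theta,\lambda>0$. With probability at least $1-2e^{-\lambda}$,
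$$\Big|\sum_{k\in J}\big(\phi(d_k)-F\phi\big)\Big|\le\frac\theta2\sum_{k\in J}\big(\phi(d_k)^2+F\phi^2\big)+\frac\lambda\theta.\tag{7}$$
To see this, note that $e^{v-v^2/2}\le1+v$ and $e^{-v}\le1-v+v^2/2$ for $v\ge0$. Thus $Fe^{\theta\phi-\theta^2\phi^2/2}\le e^{\theta F\phi}$ and $Fe^{-\theta\phi}\le e^{-\theta F\phi+\theta^2F\phi^2/2}$. Multiply over $J$ and apply Markov's inequality.

*Proof of Lemma 4.* Theorem 1 gives $\Delta\le mH$, so we may assume $M\ge p$. Let $\lambda=c_0p(1+\mathcal L)$ for a large absolute constant $c_0$. We must show that $\Delta\lesssim mH\sqrt{p\lambda/M}$. In subscripts, we identify a sample with its empirical law. Write $q=q_D$, and let $\mu$ and $\hat\mu$ be the means of $F$ and $\widehat F$.

*Step 1: The affine part.* Apply (7) to each coordinate, with $\theta=\sqrt{\lambda/M}$ and with $\theta=1$. Outside an event of probability $4me^{-\lambda}$,
$$|\hat\mu_i-\mu_i|\le2\sqrt{\lambda/M}\quad\text{and}\quad\mu_i\le3\hat\mu_i+2\lambda/M\qquad\text{for all }i.$$
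The interpolant in (1) is affine with slopes in $[-H,H]$. Hence
$$\Delta\le2mH\sqrt{\lambda/M}+\sup_{w\in\mathcal W}|(\widehat F-F)g_{D,w}|,\qquad q(\hat\mu)+q(\mu)\lesssim\sigma^2:=m^2pH\Big(1+\frac{H\lambda}M\Big).\tag{8}$$
Since $q$ is linear, Theorem 2 and Jensen's inequality show that the supremum is $\lesssim\sigma$. This suffices if $M\le16H\lambda$. From now on assume $M>16H\lambda$, so that $\sigma\lesssim m\sqrt{pH}$. Set $\theta=\sigma^{-1}\sqrt{H\lambda/M}\le1$.

*Step 2: Resampling a block.* Split the indices into at most $17H$ blocks, each of size at most $M/(8H)$. Fix a block $J$. For two samples $D$ and $D'$, define
$$Z_J(D,D')=\sup_{w\in\mathcal W}\Big|\sum_{k\in J}\big(g_{D',w}(d_k)-Fg_{D',w}\big)\Big|.$$
The first sample supplies the points and the second supplies the function.

The set $\mathcal W$ has an $\ell^1$-net of mesh $1/M$ with $N_1\le(pMmx_\alpha+1)^p$ points. By Theorem 1, $g_{D',w}(d)$ is $4H$-Lipschitz in $w$. Passing to the net therefore changes $Z_J$ by at most $8H|J|/M\le1$. For *fixed* $D'$, Theorem 2 and (7) show that
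$$Z_J(D,D')\le\frac\theta2\sum_{k\in J}\big(q_{D'}(d_k)+q_{D'}(\mu)\big)+\frac\lambda\theta+1\tag{9}$$
fails with probability at most $2N_1e^{-\lambda}$.

Partition $[0,M]^m$ into $N_2\le(M^6+1)^m$ cells of side at most $M^{-5}$. Let $D'$ agree with $D$ outside $J$. On $J$, let it be a conditionally independent copy of $D$, given the cell that contains $\sum_{k\in J}d_k$. The pair $(D,D')$ is exchangeable.

Given $D'$, the block $(d_k)_{k\in J}$ has its original law conditioned on one cell. If that cell has probability $\zeta$, the failure probability of (9) grows by a factor of at most $1/\zeta$, and $\mathbb E[1/\zeta]\le N_2$. So, outside an event of probability $4N_1N_2e^{-\lambda}$, inequality (9) holds both as written and with $D$ and $D'$ exchanged.

The two block sums differ by at most $M^{-5}$ in each coordinate. This gives $q_{D'}\le2q$. Since $q(\mathbf 1)\le200m^2pH^2\le M^5$, it also gives $\sum_{k\in J}q(d'_k)\le\sum_{k\in J}q(d_k)+1$. Thus
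$$Z_J(D,D'),\ Z_J(D',D)\ \le\ T_J:=\theta\sum_{k\in J}\big(q(d_k)+q(\mu)\big)+\frac\lambda\theta+2.$$

*Step 3: Returning to the original sample.* Apply (5) to $D$ and $D'$, and write $V_D(w+\cdot)$ as its affine interpolant minus $g_{D,w}$. The sums of the interpolant over the two blocks differ by at most $mHM^{-5}\le1$. Therefore
$$\|V_D-V_{D'}\|\le\frac HM\big(1+Z_J(D,D)+Z_J(D',D)\big).$$
By (1), $|g_{D,w}-g_{D',w}|\le2\|V_D-V_{D'}\|$ for $w\in\mathcal W$. Since $4|J|H/M\le1/2$,
$$Z_J(D,D)\le Z_J(D,D')+4|J|\,\|V_D-V_{D'}\|\le T_J+\tfrac12\big(1+Z_J(D,D)+T_J\big).$$
Hence $Z_J(D,D)\le3T_J+1$. Summing over the blocks and using (8),
$$M\sup_{w\in\mathcal W}|(\widehat F-F)g_{D,w}|\le\sum_JZ_J(D,D)\lesssim\theta M\sigma^2+\frac{H\lambda}\theta\lesssim mH\sqrt{p\lambda M},$$
which is the required bound.

The total failure probability is at most $(4m+68HN_1N_2)e^{-\lambda}$. Since $m,L,p,H\le M$ and $x_\alpha=3\bar aL/\alpha^2$, the logarithm of the prefactor is $\lesssim p(1+\mathcal L)$. A large enough $c_0$ makes this probability at most $\delta$. ∎
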